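\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,parskip,enumitem}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*),nosep}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\half}{\tfrac12}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1\mid#2\rangle}
\newcommand{\DP}{\Delta_{\rm P}}
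\newcommand{\DD}{\Delta_{\rm D}}

\title{\bfseries\sffamily On the Complexity of Infeasibility Detection in the Douglas-Rachford and Proximal-Point Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banjac and Lygeros \cite{BL} proved that the Douglas-Rachford and proximal-point algorithms yield, in the limit, certificates of primal and dual strong infeasibility for quadratic problems with a convex constraint.
We prove a finite-iteration version of this result for arbitrary proper lower semicontinuous convex functions on a real Hilbert space.
It bounds explicitly the number of iterations until an iterate certifies that a given ball contains no feasible point.
The minimal displacement vector need not be attained, and the primal and dual problems may both be infeasible.
The bound is exponential in the squared ratio of the size of the cost vector to the distance from feasibility.
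We show that linear programs attain the same exponent, including its constant, and that no test using only the iterates can stop substantially earlier.
\end{abstract}

\section{Introduction}\label{sec:intro}
Solvers based on the Douglas-Rachford algorithm recognize an infeasible problem from the way their iterates diverge.
The authors in \cite{BGSB} showed that the increments of the iterates converge to certificates of primal and dual strong infeasibility for a class of quadratic problems; see also \cite{LRY,RLY}.
Banjac and Lygeros \cite{BL} extended this to any closed convex constraint set in a Hilbert space, and to the proximal-point algorithm.
Banjac \cite{Banjac} then treated the sum of two arbitrary convex functions in finite dimensions, and the underlying decomposition of the minimal displacement vector was studied in Hilbert spaces in \cite{BM,Moursi}.
These results describe limits and do not say when the algorithm can be stopped.

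Rates of convergence to the minimal displacement vector are given in \cite{ADLL,PR}.
They involve the distance to a point at which this vector is attained or nearly attained, and that distance is not controlled by how infeasible the problem is.
The rates for augmented Lagrangian methods in \cite{ACT} require the closed value function to be finite at the smallest constraint shift.
Approximate certificates for linear programs are obtained from averaged iterates of another primal-dual method in \cite{PAPC}.
The authors in \cite{HV} bound an iteration count by the distance from feasibility, for an accelerated gradient method applied to a separation problem with no objective function.
We are not aware of a bound of this kind for the problems and algorithms in \cite{BL}.
Nor does one follow directly from convergence of the increments: Example~\ref{ex:increments} shows that the test on increments suggested in \cite{BL} can fail at every iteration.

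This paper gives such a bound and shows that its exponent is exact.
Suppose that $\half\ip{Qx}{x}+\ip{q}{x}$ is minimized subject to $Ax\in C$, and that $d\eqdef\dist(\ran A,C)>0$.
Started at zero, the Douglas-Rachford algorithm proves that no feasible point has norm at most $R$ within
\[
  c\,(1+R+\norm{Q}R^2)\,\exp\left(\frac{\ip{q}{(\Id+A^*A)^{-1}q}}{d^2}\right)
\]
iterations.
For a fixed relaxation parameter, $c$ is a polynomial in $\norm{A}$, $\norm{q}$, $\dist(0,C)$ and $1/d$, and depends on nothing else.
This is a special case of Theorem~\ref{thm:upper}, which covers general convex functions and dual infeasibility.
Theorem~\ref{thm:lower} gives linear programs that need the same exponential factor.
It also shows that the general bound, when expressed through the initial residual, is optimal up to an absolute constant.

The rest of Section~\ref{sec:intro} fixes the notation.
Section~\ref{sec:problem} describes the problems and the certificates, and Section~\ref{sec:aux} collects three elementary results.
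Upper and lower bounds are proved in Section~\ref{sec:dra} for the Douglas-Rachford algorithm and in Section~\ref{sec:ppa} for the proximal-point algorithm.

\subsection{Notation}
Throughout, $\HH$, $\HH_1$, $\HH_2$ are real Hilbert spaces, and we follow \cite{BC} for notation and for standard facts of convex analysis.
In particular, $\dom f$, $f^*$, $\partial f$ and $\prox_f$ are the domain, conjugate, subdifferential and proximity operator of a function $f$.
The indicator function, support function and projection operator of a set $C$ are $\iota_C$, $\sigma_C$ and $P_C$.
Sequences are indexed from $n=0$.
We write $\delta s_{n+1}\eqdef s_{n+1}-s_n$ and $t_+\eqdef\max\{t,0\}$.

\section{Problem of Interest}\label{sec:problem}
Let $f,g\colon\HH\to\left]-\infty,+\infty\right]$ be proper, lower semicontinuous and convex.
We study the problem
\begin{equation}\label{eqn:composite}
  \underset{w\in\HH}{\rm minimize}\quad f(w)+g(w)
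\end{equation}
and its dual, which is to minimize $f^*(-u)+g^*(u)$.
Their distances from feasibility are
\[
  \DP\eqdef\dist(0,\dom f-\dom g),\qquad \DD\eqdef\dist(0,\dom f^*+\dom g^*).
\]
Each problem is called \emph{strongly infeasible} if its distance is positive.

The problem treated in \cite{BL} is
\begin{equation}\label{eqn:qp}
  \underset{x\in\HH_1}{\rm minimize}\quad \varphi(x)\eqdef\half\ip{Qx}{x}+\ip{q}{x}
  \qquad\text{subject to}\quad Ax\in C.
\end{equation}
Here $Q\colon\HH_1\to\HH_1$ and $A\colon\HH_1\to\HH_2$ are bounded and linear, $Q$ is self-adjoint and monotone, $q\in\HH_1$, and $C\subseteq\HH_2$ is nonempty, closed and convex.
We do not need $Q$ or $A$ to have closed range.
A pair $(x,y)$ is \emph{dual feasible} if $Qx+q+A^*y=0$ and $\sigma_C(y)<+\infty$.
The two distances from feasibility are now
\[
  d\eqdef\dist(\ran A,C),\qquad d'\eqdef\dist\big(0,\,q+\ran Q+A^*(\dom\sigma_C)\big).
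\]
Since $q+\ran Q\subseteq\dom\varphi^*\subseteq q+\overline{\ran Q}$, we may replace $q+\ran Q$ by $\dom\varphi^*$ in the definition of $d'$.
We will also use the relations
\begin{equation}\label{eqn:young}
  \varphi^*(Qx+q)=\half\ip{Qx}{x},\qquad R\norm{Qx}\le\half\ip{Qx}{x}+\half\norm{Q}R^2,
\end{equation}
the second of which follows from $\norm{Qx}^2\le\norm{Q}\ip{Qx}{x}$.

\subsection{Infeasibility Certificates}
The primal certificate in \cite{BGSB,BL} is a vector $\bar y$ with $A^*\bar y=0$ and $\sigma_C(\bar y)<0$.
After finitely many iterations the equation holds only approximately.
As in the approximate Farkas lemmas of \cite{TY}, we measure the quality of a certificate by the size of the region that it excludes.

\begin{proposition}\label{prop:cert}
Let $R>0$.
\begin{enumerate}
\item Problem~\eqref{eqn:qp} has no feasible point with $\norm{x}\le R$ if some $\bar y\in\HH_2$ satisfies
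\begin{equation}\label{eqn:ptest}
  \sigma_C(\bar y)+R\norm{A^*\bar y}<0.
\end{equation}
\item There is no dual feasible pair with $\max\{\norm{x},\norm{y},\sigma_C(y)\}\le R$ if some $(\bar x,\bar z)\in\HH_1\times C$ satisfies
\begin{equation}\label{eqn:dtest}
  \ip{q}{\bar x}+R\big(\norm{Q\bar x}+\norm{A\bar x-\bar z}+1\big)<0.
\end{equation}
\item If $f^*(a)+g^*(b)<-R(1+\norm{a+b})$, then no $w$ has $\max\{\norm{w},f(w)+g(w)\}\le R$.
\item If $f(a)+g(b)<-R(1+\norm{a-b})$, then no $u$ has $\max\{\norm{u},f^*(-u)+g^*(u)\}\le R$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i): If $Ax\in C$, then $\sigma_C(\bar y)\ge\ip{x}{A^*\bar y}$.

(ii): For a dual feasible pair,
\[
  0=\ip{Qx+q+A^*y}{\bar x}\le\ip{x}{Q\bar x}+\ip{q}{\bar x}+\ip{y}{A\bar x-\bar z}+\sigma_C(y).
\]

(iii)\&(iv): Add the Fenchel-Young inequalities for $f$ and $g$.
\end{proof}

\section{Auxiliary Results}\label{sec:aux}
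The first proposition turns a one-step inequality into a bound on the number of steps.

\begin{proposition}\label{prop:scalar}
Let $\alpha\in\left]0,2\right]$, $T_0>0$, $\Delta>0$ and $\omega\ge0$, and set $T_n\eqdef T_0+\alpha n$ and $\mu_n\eqdef\alpha n/T_n$.
Suppose that $0\le\ell_n\le h_n$ for $n\le N$ and that, for $n<N$,
\begin{equation}\label{eqn:recursion}
  h_{n+1}^2\le h_n^2+2\omega(\mu_{n+1}-\mu_n)\ell_n-\frac{\alpha\Delta^2}{T_{n+1}^2}\Big(T_n-\frac{2T_0^2}{T_n}\Big)_+.
\end{equation}
Then
\[
  \Delta^2\log(T_N/T_0)\le\omega^2\mu_N^2-h_N^2+h_0^2+2\omega h_0+\Delta^2(1+4/T_0).
\]
If $\ell_n\le\omega\mu_n$ for all $n<N$, then the term $2\omega h_0$ can be omitted.
\end{proposition}
\begin{proof}
The numbers $\mu_n$ increase from $\mu_0=0$ and are less than $1$.
By \eqref{eqn:recursion}, $h_{n+1}\le h_n+\omega(\mu_{n+1}-\mu_n)$.
Hence $\ell_n\le\omega\mu_n+\eta$ with $\eta=h_0$, or with $\eta=0$ under the additional assumption.
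Since $2\mu_n(\mu_{n+1}-\mu_n)\le\mu_{n+1}^2-\mu_n^2$, we get
\[
  \sum_{n<N}2\omega(\mu_{n+1}-\mu_n)\ell_n\le\omega^2\mu_N^2+2\omega\eta.
\]
For the last term in \eqref{eqn:recursion}, we use
\[
  \frac{\alpha T_n}{T_{n+1}^2}\ge\frac{2\alpha}{T_{n+1}}-\frac{\alpha}{T_n}
  \ge\log\frac{T_{n+1}}{T_n}-2\alpha\Big(\frac1{T_n}-\frac1{T_{n+1}}\Big),
  \qquad
  \frac{2\alpha}{T_nT_{n+1}^2}\le\frac1{T_n^2}-\frac1{T_{n+1}^2}.
\]
These give
\[
  \sum_{n<N}\frac{\alpha}{T_{n+1}^2}\Big(T_n-\frac{2T_0^2}{T_n}\Big)_+\ge\log\frac{T_N}{T_0}-\frac4{T_0}-1.
\]
Summing \eqref{eqn:recursion} over $n<N$ proves the claim.
\end{proof}

The next two results are used for the lower bounds.
The first says that a few delayed jumps can offset a linear drift for an exponentially long time.

\begin{proposition}\label{prop:schedule}
Let $\kappa\ge1$, $\vartheta\in\left]0,1\right[$ and $K\eqdef\lceil2\kappa^2\rceil$.
For every sufficiently large real $M$ there are integers $m_1,\dots,m_K\ge0$ such that, for all integers $0\le n\le Me^{\kappa-1}$,
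\[
  \frac{\kappa}{K}\sum_{j\colon m_j\le n}m_j(1-\vartheta^{n-m_j})\ge n-2M.
\]
\end{proposition}
\begin{proof}
Put $\nu\eqdef\kappa/K\le\half$ and $\nu'\eqdef\nu(1-\nu)$.
Choose an integer $l\ge1$ with $\vartheta^l\le\nu$, let $M\ge\kappa(l+1)$, and set $\tau_j\eqdef M(1+\nu')^{j-1}$ and $m_j\eqdef\lfloor\tau_j\rfloor-l$.
We have $K\log(1+\nu')\ge K(\nu-\tfrac32\nu^2)\ge\kappa-\tfrac34$, so $\tau_{K+1}>Me^{\kappa-1}$.

The claim is clear for $n<\tau_1=M$.
If $\tau_i\le n<\tau_{i+1}$ with $1\le i\le K$, then $n-m_j\ge l$ for $j\le i$, and the left-hand side is at least
\[
  \nu'\sum_{j\le i}(\tau_j-l-1)\ge\tau_{i+1}-M-\kappa(l+1)\ge n-2M.\qedhere
\]
\end{proof}

\begin{fact}\label{fact:enlarge}
Let $C'$ be the closed convex hull of $C\cup\{c\}$, where $c\in\HH_2$.
If $y=v-P_Cv$ satisfies $\ip{c}{y}\le\sigma_C(y)$, then $P_{C'}v=P_Cv$.
\end{fact}
\begin{proof}
We have $P_Cv\in C'$ and $\sigma_{C'}(y)=\sigma_C(y)=\ip{P_Cv}{y}$, which characterizes the projection of $v$ onto $C'$.
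\end{proof}

\section{Douglas-Rachford Algorithm}\label{sec:dra}
Given $s_0\in\HH$ and $\alpha\in\left]0,2\right]$, the Douglas-Rachford algorithm for problem~\eqref{eqn:composite} is
\begin{equation}\label{alg:dr}
  w_n=\prox_gs_n,\qquad\tilde w_n=\prox_f(2w_n-s_n),\qquad s_{n+1}=s_n+\alpha(\tilde w_n-w_n).
\end{equation}
The case $\alpha=2$ is the Peaceman-Rachford algorithm.
Each iteration produces the subgradients and the residual
\[
  u_n\eqdef s_n-w_n\in\partial g(w_n),\quad
  \tilde u_n\eqdef2w_n-s_n-\tilde w_n\in\partial f(\tilde w_n),\quad
  r_n\eqdef w_n-\tilde w_n=u_n+\tilde u_n.
\]
\begin{fact}[\cite{LM}]\label{fact:dr}
The map $s_n\mapsto s_{n+1}=s_n-\alpha r_n$ is nonexpansive, and so $\norm{r_n}\le\norm{r_0}$ for all $n$.
\end{fact}
Define the finite numbers
\[
  D_n\eqdef f^*(\tilde u_n)+g^*(u_n),\qquad F_n\eqdef f(\tilde w_n)+g(w_n).
\]
By Fact~\ref{fact:dr} and Prop.~\ref{prop:cert}(iii)\&(iv), the iterates give a primal or dual certificate as soon as $D_n$ or $F_n$, respectively, falls below $-R(1+\norm{r_0})$.

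\subsection{Upper Bound}
Our main result bounds the time at which this happens in terms of
\begin{equation}\label{eqn:B}
  B(\Lambda,\omega,\Delta,\Delta')\eqdef2300\,\frac{\Lambda}{\Delta^2}\Big(1+\frac{\omega^2}{\Delta^2}\Big)\exp\Big(\frac{\omega^2-\Delta'^2}{\Delta^2}\Big).
\end{equation}
Whenever a number $\omega$ has been specified, we write $\rho\eqdef\max\{\omega,\norm{r_0}\}$.

\begin{theorem}\label{thm:upper}
Let $L\in\RR$.
\begin{enumerate}
\item Suppose that $\DP>0$.
Take any $(a,b)\in\dom f^*\times\dom g^*$ and $\omega\ge\norm{a+b}$, and set
\[
  \Lambda\eqdef\big(f^*(a)+g^*(b)+L\big)_++\rho\big(\rho+2\norm{w_0}+\norm{b-u_0}\big).
\]
Then $D_n<-L$ for some $n\le\alpha^{-1}B(\Lambda,\omega,\DP,\DD)$.
\item Suppose that $\DD>0$.
Take any $(a,b)\in\dom f\times\dom g$ and $\omega\ge\norm{a-b}$, and set
\[
  \Lambda\eqdef\big(f(a)+g(b)+L\big)_++\rho\big(\rho+2\norm{u_0}+\norm{b-w_0}\big).
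\]
Then $F_n<-L$ for some $n\le\alpha^{-1}B(\Lambda,\omega,\DD,\DP)$.
\end{enumerate}
In both parts, if $\omega\ge\norm{r_0}$, then the factor $1+\omega^2/\Delta^2$ in \eqref{eqn:B} can be omitted.
\end{theorem}

The pair $(a,b)$ enters only the analysis.
In (i) one can always take $(a,b)=(\tilde u_0,u_0)$, which gives the exponent $(\norm{r_0}^2-\DD^2)/\DP^2$.
A dual feasible point, if there is one, gives the exponent $0$, but its norm and value then appear in $\Lambda$.

We prepare the proof of (i).
Write $\Delta\eqdef\DP$ and suppose that $N\ge1$ and $D_n\ge-L$ for all $n<N$.
The task is to bound $N$.
Replace $f$ and $g$ by
\[
  f(\cdot+w_0)+\ip{\cdot}{u_0}+g(w_0)-L-\rho\norm{w_0}
  \qquad\text{and}\qquad
  g(\cdot+w_0)-\ip{\cdot}{u_0}-g(w_0),
\]
replace $(a,b)$ by $(a+u_0,b-u_0)$, and start the algorithm at $0$.
The new iterates are $w_n-w_0$, $\tilde w_n-w_0$, $u_n-u_0$ and $\tilde u_n+u_0$, while $r_n$, $a+b$, $\DP$ and $\DD$ do not change.
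The value $D_n$ changes by $L+\rho\norm{w_0}-\ip{r_n}{w_0}\ge L$, and $f^*(a)+g^*(b)$ changes by $L+\rho\norm{w_0}-\ip{a+b}{w_0}\le L+2\rho\norm{w_0}$.
Keeping the number $\Lambda$, we may therefore assume that
\begin{equation}\label{eqn:normalized}
\begin{gathered}
  s_0=w_0=u_0=0,\qquad g(0)=0,\qquad D_n\ge0\quad(n<N),\\
  E+\rho^2+\rho\norm{b}\le\Lambda,\qquad\text{where}\quad E\eqdef\big(f^*(a)+g^*(b)\big)_+.
\end{gathered}
\end{equation}
Let $\chi\eqdef1$ if $\omega\ge\norm{r_0}$, and $\chi\eqdef1+\omega^2/\Delta^2$ otherwise.
Set
\[
  T_0\eqdef34\chi\Lambda/\Delta^2,\qquad t_n\eqdef\alpha n,\qquad T_n\eqdef T_0+t_n.
\]
Note that $\Delta\le\norm{r_0}\le\rho$ and $\DD\le\omega\le\rho$.
Hence $T_0\ge34$ and $\norm{b}\le\Lambda/\rho\le\rho T_0$.
We average the subgradients, giving the pair $(a,b)$ the initial weight $T_0$:
\[
  a_n\eqdef\frac1{T_n}\Big(T_0a+\alpha\sum_{k<n}\tilde u_k\Big),\qquad
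  b_n\eqdef\frac1{T_n}\Big(T_0b+\alpha\sum_{k<n}u_k\Big),\qquad
  e_n\eqdef u_n-b_n.
\]
Then
\begin{equation}\label{eqn:avg}
  a_n+b_n=\frac{T_0(a+b)-s_n}{T_n},\qquad\norm{a_n+b_n}\le\rho,\qquad b_{n+1}-b_n=\frac{\alpha e_n}{T_{n+1}}.
\end{equation}

The next proposition shows that infeasibility forces $e_n$ to grow linearly.
It also gives linear bounds on two inner products for which the Cauchy-Schwarz inequality gives only quadratic ones.
The inclusions used in (i) and (ii) are multi-step versions of those in the proof of \cite[Thm.~3.4]{Banjac}.

\begin{proposition}\label{prop:estimates}
Under \eqref{eqn:normalized}, the following hold for all $n$:
\begin{enumerate}
\item $t_n\DD-\rho\le\norm{w_n}\le t_n\norm{r_0}$.
\item $\norm{e_n}\le\rho T_n$ and $2\norm{e_n}^2/T_n\ge\half\Delta^2(T_n-2T_0^2/T_n)_+-2\Lambda$.
\item $\ip{w_n}{u_n}\le2\rho^2t_n$.
\item $\ip{w_n}{e_n}\ge-\Lambda T_n$.
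\end{enumerate}
\end{proposition}
\begin{proof}
The operators $\prox_g$ and $\Id-\prox_g$ are nonexpansive.
Thus, for $k\le n$,
\begin{equation}\label{eqn:lip}
  \max\{\norm{w_n-w_k},\norm{u_n-u_k}\}\le\norm{s_n-s_k}\le(t_n-t_k)\norm{r_0}.
\end{equation}

(i): The upper bound is \eqref{eqn:lip} with $k=0$.
The lower bound holds because, by convexity of the domains,
\[
  r_0-w_n=(\tilde u_0+u_n)+\alpha\sum_{k<n}(\tilde u_k+u_k)\in(t_n+1)(\dom f^*+\dom g^*).
\]

(ii): The vector $e_n$ is a convex combination of $u_n-b$ and the vectors $u_n-u_k$ with $k<n$, so $\norm{e_n}\le\rho t_n+\norm{b}\le\rho T_n$.
For $k\le n$ we have
\[
  c_k\eqdef u_n-u_k-r_k=(\tilde w_k-w_n)+\alpha\sum_{k\le j<n}(\tilde w_j-w_j)\in(t_n-t_k+1)(\dom f-\dom g).
\]
Write
\[
  T_ne_n=\Big(T_0c_0+\alpha\sum_{k<n}c_k\Big)+\Big(T_0r_0+\alpha\sum_{k<n}r_k-T_0b\Big).
\]
The first bracket lies in $m(\dom f-\dom g)$ for some $m\ge T_0t_n+\half t_n^2=\half(T_n^2-T_0^2)$.
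The second has norm at most $T_n(\rho+\norm{b})$.
Therefore $\norm{e_n}\ge X-Y$, where
\[
  X\eqdef\half\Delta T_n,\qquad Y\eqdef\frac{\Delta T_0^2}{2T_n}+\rho+\norm{b}.
\]
For any $X,Y\ge0$ we have
\begin{equation}\label{eqn:square}
  (X-Y)_+^2\ge X^2-2XY.
\end{equation}
It follows that $2\norm{e_n}^2/T_n\ge\half\Delta^2(T_n-2T_0^2/T_n)-2\Delta(\rho+\norm{b})$.
The claim follows because $\Delta(\rho+\norm{b})\le\Lambda$ and the left-hand side is nonnegative.

(iii): Put $r\eqdef r_n-r_0$.
Monotonicity of $\partial f$ gives
\[
  0\le\ip{\tilde w_n-\tilde w_0}{\tilde u_n-\tilde u_0}=\ip{w_n-r}{r-u_n}=\ip{s_n}{r}-\norm{r}^2-\ip{w_n}{u_n},
\]
and $\ip{s_n}{r}\le2\rho^2t_n$.

(iv): Since $g(0)=0$ and $0\in\partial g(0)$, we have $g^*\ge0=g^*(0)$.
From $w_k\in\partial g^*(u_k)$ and (iii) we get $g^*(u_k)\le\ip{w_k}{u_k}\le2\rho^2t_k$.
Next, $\tilde u_0=r_0$ and $\tilde w_0=-r_0$, so $f^*(r_0)=D_0\ge0$ and $-r_0\in\partial f^*(r_0)$.
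Hence
\[
  f^*(a)\ge-\ip{r_0}{a-r_0}\ge-\rho\norm{a}\ge-\rho(\rho+\norm{b}),
\]
and thus $g^*(b)\le E-f^*(a)\le\Lambda$.
By convexity and $T_0\ge1$,
\[
  g^*(b_n)\le\frac{T_0\Lambda+\rho^2t_n^2}{T_n}\le\Lambda T_n.
\]
Finally, $\ip{w_n}{u_n-b_n}\ge g^*(u_n)-g^*(b_n)\ge-\Lambda T_n$.
\end{proof}

We now define a Lyapunov sequence $h_n\ge0$, for $n\le N$, by
\[
  p_n\eqdef s_n-b_n=w_n+e_n,\qquad
  G_n\eqdef16\Lambda+\frac1{T_n}\Big(T_0E+\alpha\sum_{k<n}D_k\Big),\qquad
  h_n^2\eqdef\frac{2G_n}{T_n}+\frac{\norm{p_n}^2}{T_n^2}.
\]
By \eqref{eqn:normalized}, $G_n\ge16\Lambda$ for $n\le N$.

\begin{proposition}\label{prop:lyapunov}
Under \eqref{eqn:normalized}, the numbers $h_n$ and $\ell_n\eqdef\norm{w_n}/T_n$ satisfy $\ell_n\le h_n$ for $n\le N$, and \eqref{eqn:recursion} for $n<N$.
\end{proposition}
\begin{proof}
By Prop.~\ref{prop:estimates}(iv), $\norm{w_n}^2\le\norm{p_n}^2-2\ip{w_n}{e_n}\le\norm{p_n}^2+2\Lambda T_n\le T_n^2h_n^2$.

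Let $n<N$.
We begin with the usual one-step inequality for the Douglas-Rachford algorithm (cf.~\cite{DY}), taken at the moving point $(a_n,b_n)$.
Jensen's inequality gives $G_n-16\Lambda\ge f^*(a_n)+g^*(b_n)$.
Since $\tilde w_n\in\partial f^*(\tilde u_n)$ and $w_n\in\partial g^*(u_n)$,
\begin{align}
  \alpha^{-1}T_{n+1}(G_{n+1}-G_n)&=D_n-(G_n-16\Lambda)\notag\\
  &\le\ip{\tilde w_n}{\tilde u_n-a_n}+\ip{w_n}{u_n-b_n}\notag\\
  &=\ip{r_n}{p_n}-\norm{r_n}^2-\ip{w_n-r_n}{a_n+b_n}\notag\\
  &\le\ip{r_n}{p_n}-\ip{w_n}{a_n+b_n}+\rho^2.\label{eqn:Gstep}
\end{align}
By \eqref{eqn:avg}, $p_{n+1}=p_n-\alpha(r_n+e_n/T_{n+1})$.
Using $\norm{e_n}\le\rho T_n$, $\norm{p_n}\le2\rho T_n$ and $\alpha\le2$, we obtain
\begin{align}
  \frac{\norm{p_{n+1}}^2-\norm{p_n}^2}{2\alpha}
  &=-\ip{r_n}{p_n}-\frac{\ip{e_n}{p_n}}{T_n}+\frac{\alpha\ip{e_n}{p_n}}{T_nT_{n+1}}+\frac\alpha2\Big\lVert r_n+\frac{e_n}{T_{n+1}}\Big\rVert^2\notag\\
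  &\le-\ip{r_n}{p_n}-\frac{\ip{e_n}{p_n}}{T_n}+8\rho^2.\label{eqn:pstep}
\end{align}
Moreover, $T_{n+1}^2/T_n\ge T_{n+1}+\alpha$ and $T_{n+1}^2/T_n^2\ge1+2\alpha/T_n$, so
\[
  T_{n+1}^2h_n^2\ge2T_{n+1}G_n+\norm{p_n}^2+2\alpha\big(G_n+\norm{p_n}^2/T_n\big).
\]
Subtract this from $T_{n+1}^2h_{n+1}^2=2T_{n+1}G_{n+1}+\norm{p_{n+1}}^2$ and apply \eqref{eqn:Gstep} and \eqref{eqn:pstep} to get
\begin{align*}
  \frac{T_{n+1}^2}{2\alpha}(h_{n+1}^2-h_n^2)
  &\le9\rho^2-G_n-\ip{w_n}{a_n+b_n}-\frac{\ip{e_n}{p_n}+\norm{p_n}^2}{T_n}\\
  &=9\rho^2-G_n+\frac{\ip{w_n}{u_n}-3\ip{w_n}{e_n}-2\norm{e_n}^2-T_0\ip{w_n}{a+b}}{T_n}.
\end{align*}
In the equality we used \eqref{eqn:avg}, $s_n=w_n+u_n$ and $p_n=w_n+e_n$; the terms $\norm{w_n}^2$ cancel.
By Prop.~\ref{prop:estimates}(ii)--(iv) and $\rho^2\le\Lambda$, the right-hand side is at most
\[
  (9+2+3+2)\Lambda-G_n+\omega T_0\ell_n-\half\Delta^2(T_n-2T_0^2/T_n)_+.
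\]
Since $G_n\ge16\Lambda$ and $\alpha T_0/T_{n+1}^2\le\alpha T_0/(T_nT_{n+1})=\mu_{n+1}-\mu_n$, this proves \eqref{eqn:recursion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i): We estimate the terms in Prop.~\ref{prop:scalar}.
From $\norm{b}\le\rho T_0$ we get
\[
  h_0^2\le\frac{32\Lambda+2E+\rho\norm{b}}{T_0}\le\frac{34\Lambda}{T_0}=\frac{\Delta^2}{\chi}\le\Delta^2.
\]
If $\omega<\norm{r_0}$, then the choice of $\chi$ also gives $2\omega h_0\le2\Delta^2$.
If $\omega\ge\norm{r_0}$, then $\ell_n\le\omega\mu_n$ by Prop.~\ref{prop:estimates}(i), and this term is absent.
The same proposition gives $h_N\ge\ell_N\ge\DD\mu_N-\rho/T_N$.
By \eqref{eqn:square} and $\DD\le\omega\le\rho$,
\[
  \omega^2\mu_N^2-h_N^2\le(\omega^2-\DD^2)\mu_N^2+2\rho^2/T_0\le\omega^2-\DD^2+\tfrac1{17}\Delta^2.
\]
As $4/T_0\le\tfrac2{17}$, Prop.~\ref{prop:scalar} and Prop.~\ref{prop:lyapunov} yield
\[
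  \log(T_N/T_0)\le\frac{\omega^2-\DD^2}{\Delta^2}+4+\frac3{17}.
\]
Now $\alpha N\le T_N$ and $34e^{4+3/17}<2300$, so $N$ is at most the stated bound.
This holds for every $N\ge1$ such that $D_n\ge-L$ for all $n<N$.
Hence there is a first index with $D_n<-L$, and it satisfies the same bound.

(ii): We use the self-duality of the algorithm \cite{Eckstein}.
Applied to $(f^*\circ(-\Id),g^*)$, iteration~\eqref{alg:dr} generates the same $s_n$ and $r_n$, with $(w_n,u_n,\tilde w_n,\tilde u_n)$ replaced by $(u_n,w_n,-\tilde u_n,-\tilde w_n)$.
This exchanges $D_n$ with $F_n$ and $\DP$ with $\DD$.
Apply (i) with the pair $(-a,b)$.
\end{proof}

\subsection{Quadratic Objective}
As in \cite{BL}, write problem~\eqref{eqn:qp} in the form \eqref{eqn:composite} with $f(x,z)=\varphi(x)+\iota_{\{0\}}(Ax-z)$ and $g(x,z)=\iota_C(z)$.
With $s_n=(x_n,v_n)$, iteration~\eqref{alg:dr} becomes
\begin{equation}\label{alg:osqp}
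\begin{aligned}
  z_n&=P_Cv_n,\qquad y_n=v_n-z_n,\\
  \tilde x_n&=\argmin_{x\in\HH_1}\big(\varphi(x)+\half\norm{x-x_n}^2+\half\norm{Ax-z_n+y_n}^2\big),\\
  x_{n+1}&=x_n+\alpha(\tilde x_n-x_n),\qquad v_{n+1}=v_n+\alpha(A\tilde x_n-z_n).
\end{aligned}
\end{equation}
Here $w_n=(x_n,z_n)$, $u_n=(0,y_n)$ and $\tilde w_n=(\tilde x_n,A\tilde x_n)$.

For $\alpha<2$, it is shown in \cite[\S4]{BL} that $\delta y_n$ and $\tfrac1ny_n$ converge to a common limit $\delta y$, which is a certificate when it is nonzero.
It is suggested there to test the certificate conditions at $\delta y_n$.
Because $\sigma_C$ is only lower semicontinuous, such a test need not terminate.

\begin{example}\label{ex:increments}
Let $Q$, $q$ and $A$ be zero, $C=\{(\tfrac14,\xi,\eta)\in\RR^3\mid\eta\ge\xi^2\}$, $\alpha=1$ and $v_0=(0,1,-1)$.
Then $d=\tfrac14$, $v_{n+1}=y_n$, and $\delta y_n=-z_n$ for $n\ge1$.
Suppose that the second component of $v_n$ is nonzero and the third is negative.
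Then $z_n=(\tfrac14,\xi_n,\xi_n^2)$, and the last two components of $y_n$ are $\lambda_n(2\xi_n,-1)$ with $\lambda_n>0$.
The second component of $v_n$ equals $(1+2\lambda_n)\xi_n$, so $\xi_n\ne0$ and $v_{n+1}$ has the same property.
By induction, for all $n\ge1$,
\[
  \sigma_C(\delta y_n)=-\tfrac1{16}+\sup_{\xi\in\RR}(-\xi_n\xi-\xi_n^2\xi^2)=\tfrac3{16}>0.
\]
\end{example}

We test the iterates themselves.
This needs no separate evaluation of the support function, since $\sigma_C(y_n)=\ip{z_n}{y_n}$.

\begin{corollary}\label{cor:dr}
Let $R>0$.
For iteration~\eqref{alg:osqp} we have $\DP=d$ and $d'/\sqrt{1+\norm{A}^2}\le\DD\le d'$, and the following hold:
\begin{enumerate}
\item If $d>0$, then $y_n$ satisfies \eqref{eqn:ptest} for some $n\le\alpha^{-1}B(\Lambda,\omega,d,\DD)$, where $\omega=\ip{q}{(\Id+A^*A)^{-1}q}^{1/2}$ and
\[
  \Lambda=\half\norm{Q}R^2+\big(\norm{q}+\sqrt{1+\norm{A}^2}\,\norm{r_0}\big)R+\rho\big(\rho+2\norm{(x_0,z_0)}+\norm{y_0}\big).
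\]
\item If $d'>0$, then $(\tilde x_n,z_n)$ satisfies \eqref{eqn:dtest} for some $n\le\alpha^{-1}B(\Lambda,\omega,\DD,d)$, where $\omega=\dist(0,C)$ and
\[
  \Lambda=\half\norm{Q}R^2+(1+\norm{r_0})R+\rho\big(\rho+2\norm{y_0}+\norm{(x_0,z_0-P_C0)}\big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The identity $\DP=d$ is immediate.
Let $J(x,y)\eqdef x+A^*y$, so that $f^*=\varphi^*\circ J$, $\norm{J}\le\sqrt{1+\norm{A}^2}$ and $J(x,0)=x$.
As $\dom g^*=\{0\}\times\dom\sigma_C$, the set $\dom f^*+\dom g^*$ is the preimage under $J$ of $\dom\varphi^*+A^*(\dom\sigma_C)$.
This gives the bounds on $\DD$.

(i): The optimality condition for $\tilde x_n$ reads $Q\tilde x_n+q=J\tilde u_n=Jr_n-A^*y_n$.
By \eqref{eqn:young}, $D_n=\half\ip{Q\tilde x_n}{\tilde x_n}+\sigma_C(y_n)$ and
\begin{equation}\label{eqn:level}
  \sigma_C(y_n)+R\norm{A^*y_n}\le D_n+L_R,\qquad
  L_R\eqdef\half\norm{Q}R^2+\big(\norm{q}+\sqrt{1+\norm{A}^2}\,\norm{r_0}\big)R.
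\end{equation}
Take $b=0$ and $a=J^*(\Id+A^*A)^{-1}q$.
Then $Ja=q$, $f^*(a)+g^*(b)=0$ and $\norm{a}=\omega$.
Apply Theorem~\ref{thm:upper}(i) with $L=L_R$.

(ii): We have $F_n=\varphi(\tilde x_n)$ and $\norm{A\tilde x_n-z_n}\le\norm{r_0}$.
By \eqref{eqn:young}, the left-hand side of \eqref{eqn:dtest} is at most $F_n+L$ with $L=\half\norm{Q}R^2+(1+\norm{r_0})R$.
Apply Theorem~\ref{thm:upper}(ii) with $a=0$ and $b=(0,P_C0)$.
\end{proof}

If $s_0=0$, then $\norm{z_0}=\norm{y_0}=\dist(0,C)$.
Also $\norm{r_0}\le\dist(0,C)+\norm{q}$, because the nonexpansive operator $2\prox_f-\Id$ maps $2w_0$ to $-2r_0$ and $(q,0)$ to $-(q,0)$.
This gives the bound stated in Section~\ref{sec:intro}.

The finite bound also implies that the limit $\delta y$ is a certificate whenever $d>0$.
Indeed, letting $L\to\infty$ in Theorem~\ref{thm:upper}(i) gives a constant $c>0$ such that $D_n\le-cn$ for infinitely many $n$.
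Dividing \eqref{eqn:level} by $n$ and using lower semicontinuity, we get $\sigma_C(\delta y)+R\norm{A^*\delta y}\le-c$ for every $R>0$.
Thus $A^*\delta y=0$ and $\sigma_C(\delta y)<0$.

\subsection{Lower Bound}
The exponential factor arises when constraints become active at geometrically spaced times.
Each of them raises $\sigma_C(y_n)$ and hides the decrease caused by infeasibility.

\begin{theorem}\label{thm:lower}
Let $\alpha\in\left]0,2\right[$, $\kappa\ge1$ and $d>0$.
For every sufficiently large $R$ there is a linear program of the form \eqref{eqn:qp} in $\lceil2\kappa^2\rceil+1$ variables, with
\[
  \norm{A}=1,\quad\dist(\ran A,C)=d,\quad d'=0,\quad\dist(0,C)^2=\tfrac54d^2,
\]
for which iteration~\eqref{alg:osqp} started at $s_0=0$ has the following properties.
Here $N\eqdef Re^\kappa/(44\alpha d)$.
\begin{enumerate}
\item $\ip{q}{(\Id+A^*A)^{-1}q}=(\kappa+\half)d^2$ and $\norm{r_0}^2=(\kappa+\tfrac54)d^2$.
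\item For all $n\le N$, we have $D_n\ge-Rd/4$ and $y_n$ violates \eqref{eqn:ptest}.
\item There is a closed convex set $C'\supseteq C$ such that the problem with $C'$ in place of $C$ has a feasible point of norm $R$ and generates the same iterates for all $n\le N$.
\end{enumerate}
\end{theorem}
\begin{proof}
First consider \eqref{alg:osqp} for the scalar problem of minimizing $-\varepsilon x$ subject to $x\le\beta$, where $\varepsilon>0$.
If $x_n=v_n\le\beta$, then $y_n=0$, $\tilde x_n=x_n+\varepsilon/2$, and $x_{n+1}=v_{n+1}=x_n+\alpha\varepsilon/2$.
If $v_n\ge\beta$, then $y_n=v_n-\beta$ and $\tilde x_n=\half(x_n+\varepsilon+\beta-y_n)$.
In the latter case the complex number $\zeta_n\eqdef(x_n-\beta)+\mathrm{i}(v_n-\beta-\varepsilon)$ satisfies
\[
  \zeta_{n+1}=\big(1-\tfrac\alpha2+\mathrm{i}\tfrac\alpha2\big)\zeta_n.
\]
The multiplier has modulus $\vartheta\eqdef(1-\alpha+\alpha^2/2)^{1/2}\in\left]0,1\right[$.
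Since $|\zeta_n|\le\varepsilon$ implies $v_n\ge\beta$, this recursion continues forever once $|\zeta_n|\le\varepsilon$.
Starting from $x_0=v_0=0$, we use two cases.
\begin{enumerate}[label=(\alph*)]
\item If $\beta=\alpha m\varepsilon/2$ for an integer $m\ge0$, then $y_n=0$ for $n\le m$ and $\zeta_m=-\mathrm{i}\varepsilon$.
Hence $y_n\ge\varepsilon(1-\vartheta^{n-m})$ for $n\ge m$.
\item If $\varepsilon=d$ and $\beta=-d/2$, then $|\zeta_0|=d/\sqrt2$.
Hence $d/4\le y_n\le2d$ for all $n$.
\end{enumerate}

Let $M\eqdef R/(16\alpha d)$, with $R$ so large that $\alpha M\ge1$ and Prop.~\ref{prop:schedule} applies.
Take $K$ and $m_1,\dots,m_K$ from that proposition, and put
\[
  (\varepsilon_0,\beta_0)\eqdef(d,-d/2),\qquad
  \varepsilon_j\eqdef d\sqrt{2\kappa/K},\quad\beta_j\eqdef\alpha m_j\varepsilon_j/2\quad(1\le j\le K).
\]
On $\HH_1=\RR^{K+1}$ and $\HH_2=\RR^{K+2}$, define
\begin{equation}\label{eqn:instance}
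  Q=0,\qquad q=-(\varepsilon_0,\dots,\varepsilon_K),\qquad Ax=(x,0),\qquad
  C=\Big(\prod_{j=0}^K\left]-\infty,\beta_j\right]\Big)\times\left]-\infty,-d\right].
\end{equation}
The stated distances are immediate; the pair $x=0$, $y=(-q,0)$ is dual feasible.
The iteration separates over coordinates, which we denote by superscripts.
The last coordinate of $y_n$ is $(\alpha n+1)d$.

(i): We have $A^*A=\Id$ and $\norm{q}^2=(2\kappa+1)d^2$.
The contributions to $\norm{r_0}^2$ are $d^2/4$ for $j=0$, $\varepsilon_j^2/2$ for $1\le j\le K$, and $d^2$ for the last coordinate.

(ii)\&(iii): Since $16e<44$, we have $N\le Me^{\kappa-1}$.
For $n\le N$, cases (a) and (b) and Prop.~\ref{prop:schedule} give
\begin{align*}
  D_n=\sigma_C(y_n)&\ge-d^2+\alpha d^2\,\frac\kappa K\sum_{j\colon m_j\le n}m_j(1-\vartheta^{n-m_j})-(\alpha n+1)d^2\\
  &\ge-(2\alpha M+2)d^2\ge-4\alpha Md^2=-Rd/4.
\end{align*}
Let $\bar x\eqdef(-R,0,\dots,0)$.
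Then $\ip{A\bar x}{y_n}=-Ry_n^0\le-Rd/4\le\sigma_C(y_n)$, so $y_n$ violates \eqref{eqn:ptest}.
Let $C'$ be the closed convex hull of $C\cup\{A\bar x\}$.
By Fact~\ref{fact:enlarge}, $P_{C'}v_n=P_Cv_n$ for all $n\le N$, and (iii) follows by induction.
\end{proof}

For these problems, take $L=Rd/4$, $\omega=\norm{r_0}$ and $(a,b)=(\tilde u_0,u_0)$ in Theorem~\ref{thm:upper}(i).
Then $\Lambda\le Rd$ for large $R$, and the upper bound is at most an absolute constant times $N$.
In Cor.~\ref{cor:dr}(i) the exponent is $\kappa+\half$, and for large $R$ the upper bound exceeds $N$ by a factor $O(\kappa^{3/2})$.
In particular, neither exponent can be multiplied by a constant smaller than one.
We do not know whether the polynomial factor in Cor.~\ref{cor:dr} is optimal.

Part (iii) shows that no stopping rule that sees only $Q$, $q$, $A$ and the iterates up to index $N$ can correctly exclude the ball of radius $R$.
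This includes rules based on averages, increments or extrapolation.
It does not cover rules that obtain further information about $C$.

\section{Proximal-Point Algorithm}\label{sec:ppa}
Let $\gamma>0$.
The proximal-point algorithm for the optimality conditions of problem~\eqref{eqn:qp}, also known as the proximal method of multipliers \cite{Rockafellar}, defines $(x_{n+1},y_{n+1})$ as the unique solution of
\begin{equation}\label{alg:ppa}
\begin{aligned}
  x_{n+1}&=x_n-\gamma(Qx_{n+1}+q+A^*y_{n+1}),\\
  y_{n+1}&=y_n+\gamma(Ax_{n+1}-z_{n+1}),\qquad z_{n+1}=P_C(Ax_{n+1}+\gamma^{-1}y_n);
\end{aligned}
\end{equation}
see \cite[\S5]{BL}.
We treat it as a Douglas-Rachford iteration in which one function is the indicator of a subspace, following the link with partial inverses in \cite{EB}.

\begin{corollary}\label{cor:ppa}
Let $R>0$ and $r_0\eqdef-(\delta x_1,\delta y_1)$.
The following hold for iteration~\eqref{alg:ppa}:
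\begin{enumerate}
\item If $d>0$, then $y_{n+1}$ satisfies \eqref{eqn:ptest} for some $n\le B(\Lambda,\omega,\gamma d,\gamma d')$, where $\omega=\gamma\norm{q}$ and
\[
  \Lambda=\half\gamma\norm{Q}R^2+(\gamma\norm{q}+\norm{r_0})R+\rho(\rho+2\norm{x_0}+\norm{y_0}).
\]
\item If $d'>0$, then $(x_{n+1},z_{n+1})$ satisfies \eqref{eqn:dtest} for some $n\le B(\Lambda,\omega,\gamma d',\gamma d)$, where $\omega=\gamma\dist(0,C)$ and
\[
  \Lambda=\half\gamma\norm{Q}R^2+(\gamma+\norm{r_0})R+\rho(\rho+2\norm{y_0}+\norm{x_0}).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
On $\HH_1\times\HH_2$, let $f(x,v)\eqdef\gamma\varphi(x)+\iota_C(Ax-\gamma^{-1}v)$ and $g(x,v)\eqdef\iota_{\{0\}}(v)$.
Then
\[
  f^*(p,-y)=\gamma\varphi^*(\gamma^{-1}p-A^*y)+\gamma\sigma_C(y),\qquad g^*(p,y)=\iota_{\{0\}}(p),
\]
so $\DP=\gamma d$ and $\DD=\gamma d'$.
Since $y_{n+1}$ is normal to $C$ at $z_{n+1}$, \eqref{alg:ppa} gives
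\[
  (-\delta x_{n+1},-y_{n+1})\in\partial f(x_{n+1},\delta y_{n+1}),
\]
that is, $\prox_f(x_n,-y_n)=(x_{n+1},\delta y_{n+1})$.
Hence $s_n=(x_n,y_n)$ follows \eqref{alg:dr} with $\alpha=1$, $w_n=(x_n,0)$, $u_n=(0,y_n)$ and $r_n=-(\delta x_{n+1},\delta y_{n+1})$.
Moreover,
\[
  D_n=\gamma\big(\half\ip{Qx_{n+1}}{x_{n+1}}+\sigma_C(y_{n+1})\big),\qquad F_n=\gamma\varphi(x_{n+1}).
\]

(i): By \eqref{alg:ppa} and \eqref{eqn:young}, $\gamma$ times the left-hand side of \eqref{eqn:ptest} is at most $D_n+L$, where $L=\half\gamma\norm{Q}R^2+(\gamma\norm{q}+\norm{r_0})R$.
Apply Theorem~\ref{thm:upper}(i) with $a=(\gamma q,0)$ and $b=0$.

(ii): Likewise, $\gamma$ times the left-hand side of \eqref{eqn:dtest} is at most $F_n+L$, where $L=\half\gamma\norm{Q}R^2+(\gamma+\norm{r_0})R$.
Apply Theorem~\ref{thm:upper}(ii) with $a=(0,-\gamma P_C0)$ and $b=0$.
\end{proof}

The exponent in (i) is $(\norm{q}^2-d'^2)/d^2$, whatever the value of $\gamma$.
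It is again exact.

\begin{proposition}\label{prop:ppa:lower}
Let $\kappa\ge1$, $d>0$ and $\vartheta\eqdef(1+\gamma^2)^{-1/2}$.
For every sufficiently large $R$ there is a linear program of the form \eqref{eqn:qp} with
\[
  \norm{A}=1,\qquad\dist(\ran A,C)=\dist(0,C)=d,\qquad d'=0,\qquad\norm{q}^2=(\kappa+1)d^2,
\]
and with the following property.
For all $n\le(1-\vartheta)Re^\kappa/(6\gamma d)$, the iterates of \eqref{alg:ppa} started at zero coincide with those for a closed convex set $C'\supseteq C$ that admits a feasible point of norm $R$.
\end{proposition}
\begin{proof}
For the scalar problem in the proof of Theorem~\ref{thm:lower}, iteration~\eqref{alg:ppa} reads
\[
  x_{n+1}=x_n+\gamma(\varepsilon-y_{n+1}),\qquad y_{n+1}=\big(y_n+\gamma(x_{n+1}-\beta)\big)_+.
\]
If $\beta=\gamma m\varepsilon$ for an integer $m\ge0$, then its solution is $(x_n,y_n)=(\gamma n\varepsilon,0)$ for $n\le m$, and
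\[
  (x_n-\beta)+\mathrm{i}(y_n-\varepsilon)=-\mathrm{i}\varepsilon(1-\mathrm{i}\gamma)^{m-n}\qquad(n\ge m).
\]
Thus $y_n\ge\varepsilon(1-\vartheta^{n-m})$ for $n\ge m$.

Apply Prop.~\ref{prop:schedule} with $M\eqdef(1-\vartheta)R/(2\gamma d)$.
Use the problem \eqref{eqn:instance} with $(\varepsilon_0,\beta_0)=(d,0)$, and with $\varepsilon_j=d\sqrt{\kappa/K}$ and $\beta_j=\gamma m_j\varepsilon_j$ for $1\le j\le K$.
The last coordinate of $y_n$ is $\gamma nd$, and $y_n^0\ge(1-\vartheta)d$ for $n\ge1$.
With $\bar x=(-R,0,\dots,0)$, it follows for $1\le n\le Me^{\kappa-1}$ that
\[
  \sigma_C(y_n)\ge-2\gamma Md^2=-(1-\vartheta)Rd\ge\ip{A\bar x}{y_n}.
\]
By Fact~\ref{fact:enlarge}, these iterates also solve \eqref{alg:ppa} for the closed convex hull $C'$ of $C\cup\{A\bar x\}$.
Uniqueness of the solution and $2e<6$ complete the proof.
\end{proof}

\begin{remark}
Multiplying the objective by $\theta>0$ multiplies the exponent in Cor.~\ref{cor:ppa}(i) by $\theta^2$ and the exponent in Cor.~\ref{cor:ppa}(ii) by $\theta^{-2}$.
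If $\theta\norm{q}\le d$, then the exponential factor in the primal bound is at most $e$, for both algorithms.
Scaling can therefore remove the exponential delay from the primal test, at the price of a larger bound for the dual test.
All of the bounds require a positive distance from feasibility, and say nothing about weakly infeasible problems.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ACT} R.~Andrews, J.~Carpentier, and A.~Taylor. Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms. arXiv:2506.22428, 2025.
\bibitem{ADLL} D.~Applegate, M.~D\'iaz, H.~Lu, and M.~Lubin. Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming. \emph{SIAM J. Optim.}, 34, 2024. arXiv:2102.04592.
\bibitem{Banjac} G.~Banjac. On the minimal displacement vector of the Douglas-Rachford operator. \emph{Oper. Res. Lett.}, 49, 2021. arXiv:2009.01201.
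\bibitem{BGSB} G.~Banjac, P.~Goulart, B.~Stellato, and S.~Boyd. Infeasibility detection in the alternating direction method of multipliers for convex optimization. \emph{J. Optim. Theory Appl.}, 183:490--519, 2019.
\bibitem{BL} G.~Banjac and J.~Lygeros. On the asymptotic behavior of the Douglas-Rachford and proximal-point algorithms for convex optimization. \emph{Optim. Lett.}, 15, 2021. arXiv:2004.14459.
\bibitem{BC} H.~H.~Bauschke and P.~L.~Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.
\bibitem{BM} H.~H.~Bauschke and W.~M.~Moursi. On the Douglas-Rachford algorithm for solving possibly inconsistent optimization problems. arXiv:2106.11547, 2021.
\bibitem{DY} D.~Davis and W.~Yin. Convergence rate analysis of several splitting schemes. In \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer, 2016.
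\bibitem{Eckstein} J.~Eckstein. \emph{Splitting Methods for Monotone Operators with Applications to Parallel Optimization}. PhD thesis, MIT, 1989.
\bibitem{EB} J.~Eckstein and D.~P.~Bertsekas. On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Math. Program.}, 55:293--318, 1992.
\bibitem{HV} M.~Hough and S.~A.~Vavasis. Ellipsoid separation in data-dependent time via infimal displacement vectors. arXiv:2610.33902, 2026.
\bibitem{LM} P.-L.~Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16:964--979, 1979.
\bibitem{LRY} Y.~Liu, E.~K.~Ryu, and W.~Yin. A new use of Douglas-Rachford splitting and ADMM for identifying infeasible, unbounded, and pathological conic programs. arXiv:1706.02374, 2017.
\bibitem{Moursi} W.~M.~Moursi. The range of the Douglas-Rachford operator in infinite-dimensional Hilbert spaces. arXiv:2206.07204, 2022.
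\bibitem{PAPC} PAPC-LP: A predictor--corrector method for large-scale linear programming. arXiv:2612.38892, 2026.
\bibitem{PR} J.~Park and E.~K.~Ryu. Accelerated infeasibility detection of constrained optimization and fixed-point iterations. In \emph{International Conference on Machine Learning}, 2023.
\bibitem{Rockafellar} R.~T.~Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. \emph{Math. Oper. Res.}, 1:97--116, 1976.
\bibitem{RLY} E.~K.~Ryu, Y.~Liu, and W.~Yin. Douglas-Rachford splitting and ADMM for pathological convex optimization. \emph{Comput. Optim. Appl.}, 74:747--778, 2019.
\bibitem{TY} M.~J.~Todd and Y.~Ye. Approximate Farkas lemmas and stopping rules for iterative infeasible-point algorithms for linear programming. \emph{Math. Program.}, 81:1--21, 1998.
\end{thebibliography}

\end{document}
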